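# The Design of Longitudinal Studies when the Covariance is Unknown

Claude

*Autonomous unpublished manuscript*

## Summary

The best way to divide a budget between participants and repeated measures depends on the covariance of the response, which is seldom known when a study is planned. We determine how much efficiency can be guaranteed without knowing it. We allow every completely monotone covariance, including compound symmetry, damped exponential and all their sums. The benchmark is an investigator who knows the covariance and chooses both the number and the timing of the visits. Let $\kappa$ be the cost of the first measurement relative to each later one. For a constant group difference, the best possible guarantee is exactly $\kappa/(2\kappa-1)$, attained by $\kappa$ equally spaced visits. For a difference in slopes, with arbitrary random intercepts and slopes, an explicit cube-root schedule guarantees $3/8$ for every $\kappa$. As $\kappa$ grows, equal spacing guarantees at most $1/4$ and no design more than $1/2$. Constant guarantees also hold when participants enter at different ages.

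## 1 Introduction

The cost-optimal numbers of participants ($N$) and repeated measures ($r$) are classical for a constant group difference under compound symmetry (Cochran, 1977; Raudenbush, 1997). Basagaña and Spiegelman (2022) treated observational studies with a constant mean difference (CMD) or a linearly divergent difference (LDD), under compound symmetry (CS), damped exponential (DEX) and random slopes (RS) covariances. Their calculations require up to ten inputs. They found that a design optimized for one covariance could perform badly under another, and recommended sensitivity analysis for each application. Winkens et al. (2005) found that the best timing of the visits also depends strongly on the covariance.

One response to this difficulty is to maximize the smallest relative efficiency over a set of covariances. This has been done within parametric families. Van Breukelen and Candel (2015) considered an unknown intraclass correlation under CS. Ouwens et al. (2002) computed designs for mixed models with AR(1) errors, and Wang et al. (2026) gave algorithms for longitudinal cluster trials.

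Results for general correlation functions concern other problems. Hájek (1959) proved the optimality of systematic sampling of a given size from a finite population with a convex correlogram. Bickel and Herzberg (1979) showed that equal spacing is asymptotically optimal for least squares estimation of location, and in a weaker sense of slope, when the range of correlation shrinks as the number of observations grows. Sacks and Ylvisaker (1966) and Dette et al. (2013) optimize the design for a given kernel. To our knowledge, no efficiency guarantee for the choice of $(N,r)$ has been available over a nonparametric class of covariances.

Here we give such guarantees for finite numbers of visits, with designs that depend only on the cost ratio. Under CMD we solve the maximin problem exactly. Ignorance of the entire covariance function turns out to cost no more than ignorance of the single correlation in the CS model. Under LDD, equal spacing is not maximin when recruitment is expensive, and we construct a schedule with a better guarantee. The construction comes from writing the information on a slope as a capacity of concentric spheres in three dimensions.

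Section 2 defines the designs, the covariances and the criterion. Section 3 states three inequalities comparing the information in different schedules. Section 4 applies them to the allocation of a budget. Section 5 gives an example, and section 6 describes the limits of the results. Proofs are in the Appendix.

## 2 Notation and Preliminary Results

The length of follow-up is fixed, and time on study is rescaled to $[-1,1]$. A *schedule* is a nonempty finite set $T\subset[-1,1]$ of visit times. It has $r=|T|-1$ repeated measures and costs $\kappa+r$ units per participant, where $\kappa\ge1$. For $r\ge1$, let $E_r$ be the schedule of $r+1$ equally spaced visits from $-1$ to $1$, and let $E_0=\{-1\}$.

A *design* $\xi$ is a probability distribution on finitely many schedules, which are assigned independently of the participants' covariates. Its mean number of repeated measures is $\bar r_\xi$. Under LDD, every schedule must have at least two visits.

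Let $\mathcal C$ be the class of covariances
$$
\operatorname{Cov}\{Y(s),Y(t)\}=\sigma_0^2\,1\{s=t\}+\int_{[0,\infty)}e^{-a|s-t|}\,\nu(da),\tag{2.1}
$$
where $\nu$ is a finite nonnegative measure and $\sigma_0^2+\nu\{(0,\infty)\}>0$. These are the bounded completely monotone covariances, with optional measurement error. CS corresponds to $\nu$ concentrated at zero. The DEX correlation $\rho^{|s-t|^\theta}$, $0<\theta\le1$, corresponds to a positive stable law, or to a point mass when $\theta=1$.

Let $\mathcal C_{RS}$ be the class obtained by adding $(1,s)D(1,t)'$ to (2.1), for any nonnegative definite $D$.

For a covariance in $\mathcal C$, let $\Sigma_T$ be its matrix on $T$, and let $Z_T$ have rows $(1,t)$, $t\in T$. Define
$$
M(T)=Z_T'\Sigma_T^{-1}Z_T,\qquad L(T)=M(T)_{11},\qquad S(T)=M(T)_{22}.
$$
We call $L(T)$ the information on the level and $S(T)$ the information on the slope.

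Let $k_i$ be a binary exposure with prevalence $p_e\in(0,1)$. The mean response is $\beta_0+\beta_1t+\beta_2k_i$ under CMD and $\gamma_0+\gamma_1t+\gamma_2k_i+\gamma_3k_it$ under LDD. Write the asymptotic variance of the generalized least squares estimator of $\beta_2$ or $\gamma_3$ as $1/\{N I(\xi)\}$. This variance also applies when the covariance is consistently estimated at the analysis stage. We have (Appendix A.5)
$$
I(\xi)=p_e(1-p_e)\,\mathbb E_\xi L(T)\qquad\text{under CMD and }\mathcal C,\tag{2.2}
$$
$$
I(\xi)\le\frac{p_e(1-p_e)}{D_{22}+1/\mathbb E_\xi S(T)}\qquad\text{under LDD and }\mathcal C_{RS}.\tag{2.3}
$$
Equality holds in (2.3) when everyone follows one schedule that is symmetric about zero.

For a fixed budget, $N$ is proportional to $1/(\kappa+\bar r_\xi)$, ignoring rounding. The efficiency of $\xi$ is therefore
$$
\operatorname{eff}(\xi)=\frac{I(\xi)/(\kappa+\bar r_\xi)}{\sup_\eta I(\eta)/(\kappa+\bar r_\eta)}.\tag{2.4}
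$$
Unless stated otherwise, the supremum is over all designs. An efficiency of at least $e$ means that multiplying the budget by $1/e$ suffices to match the power of any design chosen with knowledge of the covariance.

## 3 Comparison of Schedules when $r$ is Fixed

Each inequality in this section holds for every covariance in $\mathcal C$.

### 3.1 CMD

**Proposition 1.** *For every $r\ge1$ and every schedule $T$ with at least two visits,*
$$
L(T)\le\Big(1+\frac{|T|-2}{r+1}\Big)L(E_r).\tag{3.1}
$$
*Also, $L(E_0)\le L(T)\le|T|\,L(E_0)$ for every $T$.*

Thus, wherever the visits are placed, each one beyond the second adds at most the average information per visit of $E_r$ to the bound (Appendix A.2).

### 3.2 LDD

For odd $r=2n-1$, define the *cube-root schedule*
$$
G_r=\{\pm(j/n)^{1/3}:j=1,\dots,n\}.
$$

**Proposition 2.** *For every odd $r$, every $\kappa\ge1$ and every schedule $T$,*
$$
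S(T)\le\frac{\kappa+|T|-1}{\min(\kappa+1,\,3r/5)}\,S(G_r).\tag{3.2}
$$

The proof (Appendix A.3) treats a pair of visits $\pm x$ as a sphere of radius $x$. Moving spheres outward while preserving the volumes between them never reduces the information. Consecutive spheres of $G_r$ bound shells of equal volume. An extra sphere, wherever it lies, can therefore be absorbed by moving the outer spheres out by one position. It remains to bound the effect of lengthening the sequence by one sphere.

### 3.3 General case

Between equally spaced schedules, the whole information matrix can be compared. We write $A\preceq B$ when $B-A$ is nonnegative definite.

**Proposition 3.** *For all integers $r\ge1$ and $r'\ge0$,*
$$
M(E_{r'})\preceq(1+r'/r)\,M(E_r).\tag{3.3}
$$

The two schedules need not be nested (Appendix A.4).

## 4 Maximin Allocation

### 4.1 CMD

For real $\bar r\ge0$, let $\xi_{\bar r}$ be the design that mixes $E_{\lfloor\bar r\rfloor}$ and $E_{\lceil\bar r\rceil}$ so as to have $\bar r$ repeated measures on average.

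**Theorem 1.** *Under CMD, for all $\kappa\ge1$ and $\bar r\ge0$,*
$$
\inf_{\mathcal C}\operatorname{eff}(\xi_{\bar r})=\frac{\min(\kappa,\,\bar r+1)}{\kappa+\bar r},
$$
*and no design with the same mean number of visits has a larger infimum. Consequently,*
$$
\max_\xi\ \inf_{\mathcal C}\operatorname{eff}(\xi)=\frac{\kappa}{2\kappa-1},
$$
*attained by equally spaced visits, $\kappa$ per participant on average.*

The upper bound uses only CS, and is a limiting case of the calculation of van Breukelen and Candel (2015). The new part is that the bound is attained over all of $\mathcal C$, against competitors with arbitrary visit times (Appendix A.6). The resulting design spends about half of the budget on recruitment and half on measurement.

### 4.2 LDD

**Theorem 2.** *Under LDD, the following hold for every $\kappa\ge1$.*

*(a) For every odd $r$,*
$$
\frac{\min(\kappa+1,\,3r/5)}{\kappa+r}\le\inf_{\mathcal C_{RS}}\operatorname{eff}(G_r)\le\frac{\min\{\kappa+1,\,(3r+8)/5\}}{\kappa+r}.
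$$
*If $r$ is the smallest odd integer not below $5\kappa/3$, the lower bound is at least $3/8$.*

*(b) Every design has worst-case efficiency at most $(\kappa+1)/(2\kappa)$.*

*(c) Every design that uses only the schedules $E_r$ has worst-case efficiency at most $\frac14+\frac{3}{2(\kappa+1)}$.*

In particular, for $\kappa>11$ the cube-root schedule has a better guarantee than every equally spaced design. As $\kappa\to\infty$, it achieves at least three quarters of the best possible guarantee (Appendix A.7).

### 4.3 Participants entering at different ages

Now let the mean of participant $i$ be $(1,t)W_i\mathrm B$, where $\mathrm B$ is the vector of coefficients and $W_i$ is a matrix of time-invariant covariates with finite second moments. Let the covariance be in $\mathcal C_{RS}$, with a matrix $D_i$ that may depend on these covariates.

Age is a linear function of $t$, so this covers the linear CMD and LDD models with age as the time variable, for any joint distribution of exposure and entry age. It also covers random slopes on age and models that separate between- and within-subject effects.

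**Theorem 3.** *In any such model, the following hold for every estimable linear combination of the coefficients.*

*(a) If the supremum in (2.4) is restricted to designs that use equally spaced schedules, then $\operatorname{eff}(E_r)\ge\min(\kappa,r)/(\kappa+r)$ for $r\ge1$. For integer $\kappa$, the choice $r=\kappa$ guarantees $1/2$. No rule guarantees a larger constant for all $\kappa$, under either CMD or LDD.*

*(b) For integer $\kappa\ge2$, let $r$ be the smallest odd integer not below $5\kappa/3$. The schedule $E_{\kappa-1}\cup G_r$ has efficiency at least $3/22$ against all designs.*

Part (a) concerns the allocation problem of Basagaña and Spiegelman (2022) with fixed follow-up. Taking $r=\kappa$ costs at most twice as much as their optimal design for the same power, whatever the hypothesis and the values of the other inputs (Appendix A.8).

### 4.4 The need for a restriction on the covariance

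It is not enough to assume that correlations are positive and decrease with time (Appendix A.9).

**Proposition 4.** *Over stationary covariances that are positive and decreasing at lags in $[0,2]$, every design has worst-case efficiency zero, under both CMD and LDD.*

## 5 Illustrative Example

Basagaña and Spiegelman (2022) planned an 18-year study of smoking and lung function with a budget of 100,000 dollars and a cost of 80 dollars for the first visit. We take $\kappa=20$, LDD, and time on study as the time variable. Their RS estimates were a within-subject variance of $\sigma_0^2=0.0418$ and a variance of $0.000095$ for the yearly slope. On our time scale, $D_{22}/\sigma_0^2=0.184$. Under both CS and RS, the entries of Table 1 follow from (2.3) with $S(T)=\sum_{t\in T}t^2/\sigma_0^2$.

**Table 1.** Efficiency (2.4) under LDD with $\kappa=20$.

| Design | $(N,r)$ | CS true | RS true |
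|---|---|---|---|
| Best equally spaced design for CS | (657, 18) | 0.19 | 0.66 |
| Best equally spaced design for DEX | (925, 7) | 0.13 | 0.64 |
| Best equally spaced design for RS | (757, 13) | 0.16 | 0.68 |
| Cube-root schedule | (454, 35) | 0.41 | 0.66 |

The benchmark in both columns clusters its visits at the two ends of follow-up. The cube-root schedule uses no pilot estimates. It nearly matches the best equally spaced design under RS and is more than twice as efficient under CS. By Theorem 2, its efficiency is at least $21/55=0.38$ under every covariance in $\mathcal C_{RS}$.

## 6 Conclusions

A longitudinal study can be planned from the cost ratio alone, with a bounded loss of efficiency over a nonparametric class that contains CS, DEX and RS. For a constant difference, $\kappa$ equally spaced visits are exactly maximin over the stationary part of this class. For a difference in slopes, about $5\kappa/3$ visits with cube-root spacing guarantee $3/8$.

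We have not found the exact maximin value under LDD with unrestricted timing. It lies between $3/8$ and $(\kappa+1)/(2\kappa)$. The results assume a fixed follow-up period, a mean that is linear in time, and no dropout. When reliable pilot data narrow the range of covariances, a design that uses them can do better.

## Appendix

### A.1 Information as a capacity

Propositions 1–3 each involve finitely many times, and both sides are continuous in the positive definite covariance matrices. Every member of $\mathcal C$ is a pointwise limit of functions
$$
v(h)=\sum_{k=1}^p\nu_ke^{-a_k|h|},\qquad \nu_k>0,\quad a_k>0\text{ distinct}.
$$
It therefore suffices to consider such $v$ in A.1–A.4. Schied and Strehle (2017) use the same reduction.

We use two kernels: the *level kernel* $K(x,y)=v(x-y)$ on $\mathbb R$, and the *slope kernel*
$$
K(x,y)=\frac{v(x-y)-v(x+y)}{xy}\qquad\text{on }(0,\infty).
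$$
For either kernel and a finite set $P$, put $\operatorname{cap}(P)=\mathbf 1'K_P^{-1}\mathbf 1$, with $\operatorname{cap}(\emptyset)=0$. For the level kernel, $L(T)=\operatorname{cap}(T)$. For the slope kernel, restricting $\Sigma_{P\cup-P}$ to odd vectors gives
$$
S(P\cup-P)=2\operatorname{cap}(P).\tag{A.1}
$$

In both cases $K=\sum_k\nu_kK_{a_k}$, where $K_a$ is the kernel obtained from $e^{-a|h|}$. The reproducing kernel norm of the level kernel $K_a$ is
$$
\|u\|_a^2=\frac1{2a}\int_{\mathbb R}(u'^2+a^2u^2).
$$
For the slope kernel, writing $g(x)=xu(x)$ with $g\in H_0^1(0,\infty)$, it is
$$
\|u\|_a^2=\frac1{2a}\int_0^\infty(g'^2+a^2g^2)=\frac1{2a}\int_0^\infty x^2(u'^2+a^2u^2)\,dx.\tag{A.2}
$$
The last step uses $g'^2=x^2u'^2+(xu^2)'$. This is the classical correspondence between odd functions on the line and radial functions in three dimensions.

The minimum of $a^{-1}\int_0^h(g'^2+a^2g^2)$, given end values $g_0$ and $g_1$, is
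$$
\coth(ah)(g_1-g_0)^2+2\tanh(ah/2)\,g_0g_1.\tag{A.3}
$$
We also use the standard variational formulas (for the second, see Aronszajn, 1950)
$$
y'K_P^{-1}y=\max_w\,(2w'y-w'K_Pw)=\min\Big\{\sum_k\frac{\|u_k\|_{a_k}^2}{\nu_k}:\sum_ku_k=y\text{ on }P\Big\}.\tag{A.4}
$$
The optima are $w=K_P^{-1}y$ and $u_k=\nu_k\sum_{x\in P}w_xK_{a_k}(\cdot,x)$. In the minimum, one may equally use vectors $u_k$ on $P$, with $u_k'(K_{a_k})_P^{-1}u_k$ in place of the squared norm.

**Lemma A1.** *For both kernels, $K_P^{-1}\mathbf 1\ge0$ coordinatewise. The capacity is increasing in $P$ and submodular:*
$$
\operatorname{cap}(P\cup P')+\operatorname{cap}(P\cap P')\le\operatorname{cap}(P)+\operatorname{cap}(P').
$$

For the level kernel, positivity of the weights is known for convex decreasing functions (Alfonsi et al., 2012). The lattice argument below is standard in potential theory (Choquet, 1954; Fukushima et al., 2011).

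*Proof.* The Fourier transform of $v$ is $F(\omega^2)$, where $F(s)=\sum_k2\nu_ka_k/(s+a_k^2)$. The $p-1$ zeros $-\lambda_j$ of $F$ lie between its poles, and $F'(-\lambda_j)<0$. Partial fractions therefore give
$$
\frac1{F(s)}=\alpha_0+\alpha_1s+\sum_j\frac{m_js}{s+\lambda_j}
$$
with positive coefficients. By Plancherel's theorem, the squared norm of the level kernel, on $H^1(\mathbb R)$, is
$$
\mathcal E(u)=\alpha_0\int u^2+\alpha_1\int u'^2+\frac12\iint J(x-y)\{u(x)-u(y)\}^2,
$$
where $J(h)=\frac12\sum_jm_j\sqrt{\lambda_j}\,e^{-\sqrt{\lambda_j}|h|}$.

For the slope kernel, the squared norm of $u$ is half of this expression evaluated at $g(x)=xu(x)$, with $u$ extended evenly. We have
$$
\{g(x)-g(y)\}^2=xy\{u(x)-u(y)\}^2+(x-y)\{xu(x)^2-yu(y)^2\}.\tag{A.5}
$$
The last term integrates to zero against $J(x-y)$, because $J$ is even and $g(x)^2/|x|$ is integrable. The squared norm is thus
$$
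\mathcal E(u)=\int_0^\infty x^2(\alpha_0u^2+\alpha_1u'^2)+\frac12\int_0^\infty\!\!\int_0^\infty xy\{J(x-y)-J(x+y)\}\{u(x)-u(y)\}^2.
$$

In both cases all the weights are nonnegative. Hence
$$
\mathcal E(u\wedge1)\le\mathcal E(u),\qquad \mathcal E(u\vee\tilde u)+\mathcal E(u\wedge\tilde u)\le\mathcal E(u)+\mathcal E(\tilde u).
$$
Since $\operatorname{cap}(P)=\min\{\mathcal E(u):u=1\text{ on }P\}$, the first inequality shows that the constraint may be relaxed to $u\ge1$ on $P$. This gives monotonicity. It also shows that $\mathbf 1$ minimizes $y'K_P^{-1}y$ over $y\ge\mathbf 1$, so the gradient $2K_P^{-1}\mathbf 1$ is nonnegative. The second inequality, applied to the minimizers for $P$ and $P'$, gives submodularity. ∎

### A.2 Proof of Proposition 1

Use the level kernel. Let $\ell_n$ be the capacity of $n$ consecutive points with spacing $h=2/r$, so that $L(E_r)=\ell_{r+1}$. Submodularity and stationarity give $\ell_{n+1}+\ell_{n-1}\le2\ell_n$. Since $\ell_0=0$, the ratio $\ell_n/n$ is nonincreasing.

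Let $m=|T|\ge2$, and round each of the $m-1$ gaps of $T$ up to a multiple of $h$. No distance decreases, so no covariance increases. The optimal weights for $T$ are nonnegative. Using them in the maximum in (A.4) shows that the capacity does not decrease.

The new total length is a multiple of $h$ strictly below $(r+m-1)h$. The new set therefore lies among $r+m-1$ consecutive lattice points, and
$$
L(T)\le\ell_{r+m-1}\le\frac{r+m-1}{r+1}\,\ell_{r+1}.
$$
This is (3.1). The other two inequalities follow from monotonicity and subadditivity. ∎

### A.3 Proof of Proposition 2

In this section, capacities refer to the slope kernel. Let $r=2n-1$. Put $x_j=(j/n)^{1/3}$ for all $j\ge0$ and $\Gamma_m=\{x_1,\dots,x_m\}$. By (A.1), $S(G_r)=2\operatorname{cap}(\Gamma_n)$.

#### A.3.1 Reduction to symmetric schedules

Let $P_\pm=\{|t|:t\in T,\ \pm t>0\}$. We claim that
$$
S(T)\le\operatorname{cap}(P_+)+\operatorname{cap}(P_-).\tag{A.6}
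$$
Apply the minimum in (A.4), for the level kernel and $y(t)=t$, to each set $P_\pm\cup-P_\pm$. By symmetry, the minimizers $g_k^\pm$ are odd.

Let $g_k$ equal $g_k^+$ on $[0,\infty)$ and $g_k^-$ on $(-\infty,0]$. Then $g_k\in H^1(\mathbb R)$ and $\sum_kg_k(t)=t$ on $T$. Moreover, $\|g_k\|_{a_k}^2$ is the average of $\|g_k^+\|_{a_k}^2$ and $\|g_k^-\|_{a_k}^2$. Equations (A.4) and (A.1) give (A.6).

#### A.3.2 Moving visits outward

**Lemma A2.** *Let every point of $P_1$ lie below every point of $P_2$, where $P_1$ may be empty. Let $\psi_\delta(x)=(x^3+\delta)^{1/3}$ with $\delta\ge0$. Then*
$$
\operatorname{cap}(P_1\cup P_2)\le\operatorname{cap}\{P_1\cup\psi_\delta(P_2)\}.
$$

*Proof.* Fix $a$ and compare the blocks of $K_a$ before and after the move. The block on $P_1$ is unchanged.

For $x\le y$ we have $K_a(x,y)=2\sinh(ax)e^{-ay}/(xy)$, which decreases in $y$. So no entry of the off-diagonal block increases.

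For the last block, substitute $y=\psi_\delta(x)$ in (A.2). Since $y^2dy=x^2dx$,
$$
\|u\circ\psi_\delta\|_a^2=\frac1{2a}\int_{\delta^{1/3}}^\infty y^2\{(x/y)^4u'(y)^2+a^2u(y)^2\}\,dy\le\|u\|_a^2.
$$
Minimizing over $u$ with given values on $\psi_\delta(P_2)$ yields $(K_a)_{P_2}^{-1}\preceq(K_a)_{\psi_\delta(P_2)}^{-1}$. Thus $(K_a)_{\psi_\delta(P_2)}\preceq(K_a)_{P_2}$.

It follows that $w'Kw$ does not increase for any $w\ge0$. Lemma A1 and the maximum in (A.4) complete the proof. ∎

Suppose that $x_i<t<x_{i+1}$, with $0\le i<n$. Apply the lemma to $\Gamma_n\cup\{t\}$, with $P_2=\{t,x_{i+1},\dots,x_n\}$ and $\delta=x_{i+1}^3-t^3$. Apply it again to the images of $x_{i+1},\dots,x_n$, with $1/n-\delta$ in place of $\delta$. The resulting set is $\Gamma_{n+1}$. Hence
$$
\operatorname{cap}(\Gamma_n\cup\{t\})\le\operatorname{cap}(\Gamma_{n+1}),\qquad 0<t\le1.\tag{A.7}
$$

#### A.3.3 The effect of one more pair of visits

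**Lemma A3.** *With $\varepsilon=1/(n-\frac12)$, we have $\operatorname{cap}(\Gamma_{n+1})\le(1+\frac53\varepsilon)\operatorname{cap}(\Gamma_n)$.*

*Proof.* Fix $a>0$. Let $h_j=x_j-x_{j-1}$, which decreases in $j$, and let $\varphi(h)=h\coth(ah)$, which is increasing and convex.

For $u\in\mathbb R^m$, put $Q_m(u)=2u'(K_a)_{\Gamma_m}^{-1}u$ and $\Delta_l=u_{l+1}-u_l$. By (A.2), $Q_m(u)$ is the sum of (A.3) over the $m$ gaps, with $g_0=0$ and $g_j=x_ju_j$, plus the contribution $g_m^2$ of $(x_m,\infty)$. Applying (A.5) to each gap gives
$$
Q_m(u)=\sum_{l=1}^{m-1}\big(A_l\Delta_l^2+B_lu_lu_{l+1}+C_lu_l^2\big)+R_mu_m^2,
$$
with the nonnegative coefficients
$$
\begin{aligned}
A_l&=x_lx_{l+1}\coth(ah_{l+1}),& B_l&=2x_lx_{l+1}\tanh(ah_{l+1}/2),\\
C_l&=x_l\{\varphi(h_l)-\varphi(h_{l+1})\},& R_m&=x_m\{x_m+\varphi(h_m)\}.
\end{aligned}
$$

We need five inequalities, valid for all $l\ge1$ and $n\ge1$:

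1. $B_l\le B_{l+1}$.
2. $(l+\frac12)B_{l+1}\le(l+\frac76)B_l$.
3. $(l-\frac12)A_{l+1}+\frac12B_{l+1}\le(l+\frac76)A_l$.
4. $C_{l+1}\le C_l$.
5. $C_n+\frac12B_n\le R_n$ and $R_{n+1}\le(1+\frac23\varepsilon)R_n$.

For 1, note that $3x_lx_{l+1}h_{l+1}=1/n-h_{l+1}^3$ and $\tanh(ah_{l+1}/2)/h_{l+1}$ both increase in $l$.

For 2, the identity $l(l+\frac76)^3-(l+2)(l+\frac12)^3=\frac{l^2}3-\frac l{27}-\frac14>0$ shows that
$$
(l+\tfrac12)\,x_{l+2}\le(l+\tfrac76)\,x_l.\tag{A.8}
$$
Combine this with $h_{l+2}\le h_{l+1}$.

For 3, the convex function $z\coth z$ has derivative $\coth z-z/\sinh^2z\ge\tanh(z/2)$. Hence, for $b\ge1$,
$$
\coth z+(b-1)\tanh(z/2)\le b\coth(bz).
$$
Take $z=ah_{l+2}$ and $b=(l+\frac12)/(l-\frac12)$. Since $h_{l+1}$ is proportional to $\int_l^{l+1}s^{-2/3}ds$, we have $h_{l+1}/h_{l+2}\le(l+1)/l\le b$. Therefore
$$
(l-\tfrac12)\coth z+\tanh(z/2)\le(l+\tfrac12)\coth(ah_{l+1}).
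$$
Multiply by $x_{l+1}x_{l+2}$ and use (A.8).

For 4, the difference quotient of $\varphi$ on $[h_{l+1},h_l]$ decreases in $l$ by convexity. The remaining factor of $C_l$ is
$$
x_l(h_l-h_{l+1})=2n^{-2/3}\sum_{i\ge1}\Big|\binom{1/3}{2i}\Big|\,l^{2/3-2i},
$$
which also decreases.

For 5, $\frac12B_n\le x_n(x_n+h_{n+1})\le x_n\{x_n+\varphi(h_{n+1})\}=R_n-C_n$. Also,
$$
R_{n+1}/R_n\le(x_{n+1}/x_n)^2\le1+\tfrac2{3n}\le1+\tfrac23\varepsilon.
$$

Now extend $u\in\mathbb R^n$ by repeating one coordinate:
$$
u^{(j)}=(u_1,\dots,u_j,u_j,u_{j+1},\dots,u_n).
$$
Choose $j$ at random, with probability $\varepsilon/2$ for $j=1$ and $\varepsilon$ for each of $2,\dots,n$. The pair $(u_l,u_{l+1})$ moves out one position exactly when $j\le l$, which has probability $\varepsilon(l-\frac12)$. The new pair $(u_j,u_j)$ contributes $B_ju_j^2$. By inequality 1,
$$
\begin{aligned}
\mathbb E(B_ju_j^2)&=\frac\varepsilon2\sum_{l<n}(B_lu_l^2+B_{l+1}u_{l+1}^2)+\frac\varepsilon2B_nu_n^2\\
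&\le\varepsilon\sum_{l<n}B_{l+1}\big(u_lu_{l+1}+\tfrac12\Delta_l^2\big)+\frac\varepsilon2B_nu_n^2.
\end{aligned}
$$
Collecting terms,
$$
\begin{aligned}
\mathbb E\,Q_{n+1}(u^{(j)})\le{}&\sum_{l<n}\big[A_l+\varepsilon\{(l-\tfrac12)(A_{l+1}-A_l)+\tfrac12B_{l+1}\}\big]\Delta_l^2\\
&+\sum_{l<n}\big[B_l+\varepsilon\{(l+\tfrac12)B_{l+1}-(l-\tfrac12)B_l\}\big]u_lu_{l+1}\\
&+\sum_{l<n}\big[\Pr(j\ge l)C_l+\Pr(j\le l)C_{l+1}\big]u_l^2\\
&+\big[R_{n+1}+\varepsilon(C_n+\tfrac12B_n)\big]u_n^2.
\end{aligned}
$$
By inequalities 3, 2, 4 and 5 respectively, the four brackets are at most $1+\frac53\varepsilon$ times $A_l$, $B_l$, $C_l$ and $R_n$. Thus
$$
\mathbb E\,Q_{n+1}(u^{(j)})\le(1+\tfrac53\varepsilon)\,Q_n(u)\qquad\text{whenever }u\ge0.\tag{A.9}
$$

Take the minimizing decomposition $\mathbf 1=\sum_ku_k$ on $\Gamma_n$ in (A.4). Each vector $u_k$ is nonnegative, by Lemma A1 and the positivity of $K_{a_k}$. Repeating the same coordinate $j$ in all of them gives a decomposition of $\mathbf 1$ on $\Gamma_{n+1}$. The distribution of $j$ does not depend on $a$, so (A.9) applies to every component. Summing over $k$ with weights $1/(2\nu_k)$ proves the lemma. ∎

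#### A.3.4 Completion of the proof

Let $P\subset(0,1]$ have $m\ge1$ points. By Lemma A2 with $P_1$ empty, we may assume that $1\in P$. Then at most $m-1$ points of $P$ lie outside $\Gamma_n$. Monotonicity, submodularity, (A.7) and Lemma A3 give
$$
\begin{aligned}
\operatorname{cap}(P)&\le\operatorname{cap}(\Gamma_n)+\sum_{t\in P\setminus\Gamma_n}\{\operatorname{cap}(\Gamma_n\cup\{t\})-\operatorname{cap}(\Gamma_n)\}\\
&\le\Big(1+\frac{2m-2}{3r/5}\Big)\operatorname{cap}(\Gamma_n)\le\frac{\kappa-1+2m}{\min(\kappa+1,3r/5)}\operatorname{cap}(\Gamma_n).
\end{aligned}
$$
The final bound on $\operatorname{cap}(P)$ also holds for $m=0$. Apply it to $P_+$ and $P_-$ in (A.6), and use $|P_+|+|P_-|\le|T|$. ∎

### A.4 Proof of Proposition 3

The case $r'=0$ holds because $E_0\subset E_r$. Let $r'\ge1$ and $\mu=r'/r$. Fix $a$, and put $x=a/r$ and $x'=x/\mu$.

By (A.3), the inverse of the level kernel $K_a$ on $E_r$ has quadratic form
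$$
Q(g)=\tfrac12(g_0^2+g_r^2)+\sum_{i=0}^{r-1}e_x(g_i,g_{i+1}),
$$
where
$$
e_x(y,z)=\tanh x\,\Big(\frac{y+z}2\Big)^2+\coth x\,\Big(\frac{y-z}2\Big)^2.
$$
Let $\tilde Q$ be the corresponding form on $E_{r'}$, which has $x'$ in place of $x$.

Let $U$ be uniform on $[0,1)$, and put $\phi(j)=\lfloor j/\mu+U\rfloor$ for $j=0,\dots,r'$. Then $\phi(0)=0$, $\phi(r')=r$ and $\mathbb E\phi(j)=j/\mu$. If vectors $g_k$ sum to an affine function of time on $E_r$, the vectors $\mathbb E(g_k\circ\phi)$ sum to the same function on $E_{r'}$. By (A.4) and the convexity of $\tilde Q$, it suffices to prove
$$
\mathbb E\,\tilde Q(g\circ\phi)\le(1+\mu)\,Q(g)\qquad\text{for all }g.\tag{A.10}
$$

*Case $\mu\ge1$.* Let $b=\lceil\mu\rceil$. The steps of $\phi$ are 0 or 1, and each value is taken at most $b$ times. Hence
$$
\tilde Q(g\circ\phi)\le\tfrac12(g_0^2+g_r^2)+\sum_{i<r}e_{x'}(g_i,g_{i+1})+(b-1)\tanh x'\sum_{i=0}^rg_i^2.
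$$
Substitute
$$
\sum_{i=0}^rg_i^2=\tfrac12(g_0^2+g_r^2)+\sum_{i<r}\Big\{\Big(\frac{g_i+g_{i+1}}2\Big)^2+\Big(\frac{g_i-g_{i+1}}2\Big)^2\Big\}.
$$
The boundary term is multiplied by at most $b$. The squared half-sums have coefficient $b\tanh x'\le b\tanh x$. The squared half-differences have coefficient
$$
\coth x'+(b-1)\tanh x'\le b\coth(bx')\le b\coth x.
$$
The first inequality here holds because $b\coth(bx')$ is convex in $b$ and there is equality at $b=1$ and $b=2$. Thus $\tilde Q(g\circ\phi)\le bQ(g)$, which implies (A.10).

*Case $\mu<1$.* Write $1/\mu=q+f$, with $q\ge1$ an integer and $0\le f<1$. Each step of $\phi$ is either short, of length $q$, or long, of length $q+1$.

The minimum property in (A.3) gives $e_{dx}(g_i,g_{i+d})\le\sum_{l=i}^{i+d-1}e_x(g_l,g_{l+1})$. Concavity of $\tanh$ gives $e_y\le\max(y/z,z/y)\,e_z$. So $\tilde Q(g\circ\phi)$ is bounded by $Q(g)$ with each term $e_x(g_i,g_{i+1})$ multiplied by a factor. The factor is $1+f/q$ if the step covering $(i,i+1)$ is short, and $1+(1-f)\mu$ if it is long.

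The covering step is long with probability at least $f$. To see this, put $y_j=j/\mu+U$. The covering step is the one with $y_j<i+1\le y_{j+1}$, and it is long when the fractional part of $y_j$ is at least $1-f$. If $j$ does not depend on $U$, this has probability $f$. Otherwise $j$ changes once, at a value $U_0$ where some $y_j$ equals $i+1$. The step is then long for all $U\in(U_0-f,U_0+f)\cap[0,1)$, a set of length at least $f$.

Since $1/q\le(1+f)\mu$, the expected factor is at most
$$
1+(1-f)\frac fq+(1-f)\mu\le1+(1-f^3)\mu\le1+\mu.
$$
This proves (A.10). ∎

### A.5 Proof of formulas (2.2) and (2.3)

Under CMD, replacing $k_i$ by $k_i-p_e$ leaves $\beta_2$ unchanged and makes the information matrix block diagonal. This gives (2.2).

Write $A[z]=z'Az$ and $M_D(T)=Z_T'(\Sigma_T+Z_TDZ_T')^{-1}Z_T$. The penalized least squares identity for a mixed model is
$$
M_D(T)[z]=\min_b\{M(T)[z-Db]+b'Db\}.\tag{A.11}
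$$
Under LDD, each exposure group has its own intercept and slope, so
$$
I(\xi)=p_e(1-p_e)\min_\alpha\mathbb E_\xi M_D(T)[(\alpha,1)'].
$$
Taking $b=(0,\lambda)'$ and $\alpha=\lambda D_{12}$ bounds the minimum by $(1-\lambda D_{22})^2\,\mathbb E_\xi S(T)+\lambda^2D_{22}$. Minimizing over $\lambda$ gives (2.3).

For a symmetric schedule, $M(T)$ is diagonal. Equality then follows from $M_D(T)^{-1}=M(T)^{-1}+D$. ∎

### A.6 Proof of Theorem 1

Let $|T|=m\ge2$ and $r\in\{\lfloor\bar r\rfloor,\lceil\bar r\rceil\}$. Since $r-1\le\bar r$, Proposition 1 gives
$$
L(E_r)\ge\frac{r+1}{\bar r+m}\,L(T),
$$
including when $r=0$. Let $\bar L$ be the mean of $L$ under $\xi_{\bar r}$. Averaging over $r$,
$$
L(T)\le\Big(1+\frac{m-1}{\bar r+1}\Big)\bar L\le\frac{\kappa+m-1}{\min(\kappa,\bar r+1)}\,\bar L.
$$
This also holds for $m=1$. Averaging over any competing design and using (2.2) gives
$$
\operatorname{eff}(\xi_{\bar r})\ge\frac{\min(\kappa,\bar r+1)}{\kappa+\bar r}.
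$$

Conversely, let $\xi$ be any design with mean $\bar r$. Under CS with unit variance, $L(T)=|T|/\{1+(|T|-1)\rho\}$. At $\rho=0$, comparison with $E_{r'}$ as $r'\to\infty$ bounds the efficiency by $(\bar r+1)/(\kappa+\bar r)$. As $\rho\to1$, comparison with $E_0$ bounds its infimum by $\kappa/(\kappa+\bar r)$.

The first bound is nondecreasing in $\bar r$ and the second is decreasing. They meet at $\bar r=\kappa-1$, where both equal $\kappa/(2\kappa-1)$. ∎

### A.7 Proof of Theorem 2

For a competing design $\eta$, put $\lambda=(\kappa+\bar r_\eta)/\min(\kappa+1,3r/5)$. Since $\bar r_\eta\ge1$, we have $\lambda\ge1$. Proposition 2 gives $\mathbb E_\eta S(T)\le\lambda S(G_r)$, and (2.3) then gives $I(\eta)\le\lambda I(G_r)$. This is the lower bound in (a). It is at least $3/8$ whenever $5\kappa/3\le r\le(5\kappa+8)/3$, an interval that contains the stated $r$.

For the upper bounds, let $\xi$ have mean $\bar r$, and take independent errors of unit variance. A symmetric schedule with $2m$ visits clustered at $\pm1$ has $S$ arbitrarily close to $2m$. Letting $m\to\infty$ gives the first bound in (A.12) below. Next, add a random slope with $D_{22}\to\infty$ and compare with $E_1$. By (2.3), this gives the second bound:
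$$
\inf_{\mathcal C_{RS}}\operatorname{eff}(\xi)\le\frac{\min\big(\mathbb E_\xi\sum_{t\in T}t^2,\ \kappa+1\big)}{\kappa+\bar r}.\tag{A.12}
$$

For $G_r$, concavity of $s^{2/3}$ and the trapezoidal rule give $\sum t^2\le6n/5+1=(3r+8)/5$. This completes (a).

For any design, $\mathbb E_\xi\sum t^2\le\bar r+1$. The resulting bound is largest at $\bar r=\kappa$, which gives (b).

For $E_r$, we have $\sum t^2=(r+1)(r+2)/(3r)\le(r+5)/3$. Averaging the two bounds in (A.12) with weights $3/4$ and $1/4$ gives $(\kappa+\bar r+6)/\{4(\kappa+\bar r)\}$. Since $\bar r\ge1$, this proves (c). ∎

### A.8 Proof of Theorem 3

The information matrix for schedule $T$ is $\mathbb E\{W_i'M_{D_i}(T)W_i\}$. Suppose that $M(T)\preceq\lambda M(H)$ for a schedule $H$ and some $\lambda\ge1$. By (A.11), $M_D(T)\preceq\lambda M_D(H)$ for every $D$. The same inequality therefore holds for the information matrices. It can be averaged over the schedules of a competing design, and it then bounds the precision of every estimable combination.

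(a) By Proposition 3, for $T=E_{r'}$ and $H=E_r$ we may take
$$
\lambda=1+\frac{r'}r\le\frac{\kappa+r'}{\min(\kappa,r)}.
$$
This gives the stated efficiency.

For sharpness under CMD, the upper bound in A.6 uses only equally spaced competitors, and it tends to $1/2$ as $\kappa\to\infty$. Under LDD, repeat the argument for (A.12), comparing with $E_{r'}$ as $r'\to\infty$ and with $E_1$. An equally spaced design then has worst-case efficiency at most
$$
\frac{\min(\bar r+5,\ \kappa+1)}{\kappa+\bar r}\le\frac12+\frac3{\kappa+1}.
$$

(b) Let $H=E_{\kappa-1}\cup G_r$. The two schedules share their endpoints, so $H$ costs at most $2\kappa+r-2<11\kappa/3$ units. By Propositions 1 and 2, $L(T)$ and $S(T)$ are at most $(\kappa+|T|-1)/\kappa$ times $L(H)$ and $S(H)$, respectively. Since $H$ is symmetric, $M(H)$ is diagonal, and
$$
M(T)\preceq2\operatorname{diag}\{L(T),S(T)\}\preceq\frac{2(\kappa+|T|-1)}\kappa\,M(H).
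$$
The efficiency is therefore at least $(\kappa/2)/(11\kappa/3)=3/22$. ∎

### A.9 Proof of Proposition 4

Let the schedules of $\xi$ have at most $m$ visits. Consider the covariance function
$$
\sigma_0^2\,1\{h=0\}+\sum_{j=1}^m\cos\{jh/(2m)\},\qquad\sigma_0>0,
$$
which is positive and decreasing on $[0,2]$.

On a schedule $T$, the quadratic form of the cosine part is $\sum_{j=1}^m|\sum_{t\in T}w_t\zeta_t^j|^2$, where the numbers $\zeta_t=e^{\mathrm it/(2m)}$ are distinct. If $|T|\le m$, this form is positive definite, by the Vandermonde determinant. Hence $I(\xi)$ stays bounded as $\sigma_0\to0$.

The $2m+2$ functions $1$, $t$, $\cos\{jt/(2m)\}$ and $\sin\{jt/(2m)\}$ are linearly independent on some schedule of $2m+2$ visits. On that schedule there are linear unbiased estimators of the intercept and slope that eliminate the trigonometric part of the error. Their variances are $O(\sigma_0^2)$. The denominator of (2.4) therefore tends to infinity, and $\operatorname{eff}(\xi)\to0$. ∎
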